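\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\trans}{^{\rm T}}
\newcommand{\ISE}{{\rm ISE}}
\newcommand{\vA}{{\bf A}}
\newcommand{\vB}{{\bf B}}
\newcommand{\vI}{{\bf I}}
\newcommand{\vP}{{\bf P}}
\newcommand{\vX}{{\bf X}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vz}{{\bf z}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\calK}{{\cal K}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calV}{{\cal V}}

\title{\bf The Exact Rate of Componentwise Homogeneity Pursuit\\ in Single Index Models for Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

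\begin{document}
\maketitle

\begin{abstract}
The link functions of $m$ individuals, each observed $T$ times, can be pooled by sorting all their estimated B-spline coefficients and tying those which look equal. We ask how much accuracy this can deliver. A link takes nearly the same values on the two sides of a turning point, and the resulting near ties cannot be resolved by adding individuals. With $K$ basis functions and a generic turning point, we show that they force an integrated squared error of order $K^{5/2}T^{-3/2}\log T$ on every segmentation of the sorted coefficients, and that binary segmentation matches this bound for typical knots. For linear splines, and for splines of any order in the worst case over twice differentiable links, the error therefore stops decreasing at the exact order $T^{-12/13}(\log T)^{8/13}$. The pooled rate $(mT)^{-4/5}$ is attained if and only if $m=O\{T^{2/13}(\log T)^{-10/13}\}$. The upper bound comes from an oracle inequality for binary segmentation of sorted data, which allows any number of groups and needs no separation between them. We also show that sorting the coefficients of each basis function separately removes the barrier.
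\end{abstract}

\section{Introduction}

\subsection{Preamble}

Homogeneity pursuit seeks the parameters of a model which are equal, so that they can be estimated together. A convenient way to find them is to sort preliminary estimates and cut the sorted list into blocks. Ke, Fan and Wu (2015) did the cutting with a penalty. Ke, Li and Zhang (2016) did it by binary segmentation, and their approach was extended to nonlinear panels by Wang and Su (2021) and to heavy-tailed errors by Xiao, Ke and Li (2021).

Lian, Qiao and Zhang (2021), LQZ hereafter, applied this idea to unknown functions. They expand the link functions of a panel of single index models in one B-spline basis and put the coefficients of all individuals and all basis functions into a single sorted list. Their Remark 1 argues that this \emph{componentwise} pursuit should be more efficient than clustering whole functions, since different functions may share some coefficients. (We follow the numbering of their arXiv version.) Their own Table 2 raises a doubt. For $m=30$ and $T=400$, the mean integrated squared error, multiplied by $100$, is $0.667$ for componentwise pursuit, $0.548$ with no pooling, and $0.260$ when the groups are known.

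The available theory does not settle the matter. The papers above prove exact recovery when distinct parameter values are well separated. Separation is also assumed in work that clusters whole curves or coefficient vectors, such as Vogt and Linton (2017), Zhang, Wang, Lian and Li (2022) and Zhu, Jin and Han (2026). The spline coefficients of a smooth function are not well separated. The appendix of LQZ keeps the number of distinct coefficients fixed as the number $K$ of basis functions grows, which for fixed links is possible only if they are constant. Letting that number grow does not help. Near a turning point some jumps between sorted coefficients are $O(K^{-2})$, while their condition (C6) needs every jump to exceed $mKT^{-1/2}$, with $K\asymp(mT)^{1/5}$. Bounds for clustering without separation, as in Bonhomme, Lamadon and Manresa (2022), contain the squared error of the preliminary estimates, so they cannot show a gain in rate from pooling.

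\subsection{The models and the question}

We consider the models
\begin{equation}\label{model}
y_{it}=g_i(U_{it})+\epsilon_{it},\quad U_{it}=\vX_{it}\trans\vbeta_i,\quad i=1,\ldots,m;\ \ t=1,\ldots,T,
\end{equation}
where $\vX_{it}$ has dimension $p+1$, and $g_i=g_{(h)}$ for $i\in G_h$, with $\{G_1,\ldots,G_H\}$ an unknown partition of the individuals. We judge estimators on an interval $[a,b]$ by
$$
\ISE=\frac1m\sum_{i=1}^m\int_a^b\{\hat g_i(u)-g_i(u)\}^2du .
$$
For twice differentiable links and known indices, the optimal order is $T^{-4/5}$ without pooling and $(mT)^{-4/5}$ when the groups are known (Stone, 1982). \emph{Where between these two does componentwise pursuit lie?}

The answer is governed by
$$
\psi_T=T^{-12/13}(\log T)^{8/13},
$$
and the following informal calculation shows why. A preliminary coefficient has standard error of order $s=(K/T)^{1/2}$. At distance $x$ from a turning point, consecutive true coefficients differ by about $x/K$, and those from the two sides of the turning point interlace. So a proportion of about $\min(1,Ks/x)$ of them have another coefficient at a distance of order $s$. Integration over $x$ gives a proportion $Ks\log T$. The estimates of two such coefficients are mixed in the sorted list, which costs $s^2$ per coefficient whatever $m$ is. Balancing $Ks^3\log T$ against the squared bias $K^{-4}$ gives $\psi_T$.

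We prove that this calculation gives the right order in both directions. Section \ref{est} describes the estimators and Section \ref{asy} states the results. The conditions and the proofs are in Appendix A, and the supporting lemmas are in Appendix B.

\section{Estimation procedure}\label{est}

\subsection{Estimation method}

Let $\vB(\cdot)=(B_1(\cdot),\ldots,B_K(\cdot))\trans$ be the usual B-spline basis of fixed order $r\ge2$ with equally spaced knots on $[a,b]$. It sums to one on $[a,b]$, and we set it to zero outside. The part of the procedure of LQZ which concerns the links is as follows.

\begin{description}
\item[Stage 1] ({\it Initial Estimation}). For each $i$, with fitted indices $\tilde U_{it}$, let $\tilde\vtheta_i$ minimise $\sum_t\{y_{it}-\vB(\tilde U_{it})\trans\vv\}^2$ over $\vv$.

\item[Stage 2] ({\it Homogeneity Pursuit}). Sort the $mK$ numbers $\tilde\theta_{ik}$, and start with the whole list as one block. For a split of a block into its first $n_1$ and last $n_2$ terms, with means $\bar x_1$ and $\bar x_2$, put
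$$
\Delta=\Big(\frac{n_1n_2}{n_1+n_2}\Big)^{1/2}(\bar x_2-\bar x_1).
$$
If the largest $\Delta$ exceeds a threshold $\delta$, make a split which attains it and treat both parts in the same way. We call the final blocks \emph{cells}.

\item[Stage 3] ({\it Final Estimation}). With fitted indices $\hat U_{it}$, let $(\hat\vtheta_1,\ldots,\hat\vtheta_m)$ minimise $\sum_{i,t}\{y_{it}-\vB(\hat U_{it})\trans\vv_i\}^2$ subject to $v_{ik}$ being constant on each cell. Put $\hat g_i=\vB\trans\hat\vtheta_i$.
\end{description}

We call the result the \emph{componentwise estimator}. The indices may be fitted jointly with the spline coefficients and from the same data, as in LQZ. Our analysis uses only their accuracy, which is the subject of condition (C4).

\subsection{Related estimators}

Our lower bound applies to a much wider class. We call $\hat g_i=\vB\trans\hat\vtheta_i$, $i=1,\ldots,m$, \emph{sorting-based} if it is of one of two types.
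\begin{enumerate}
\item[(I)] It is the Stage 3 estimator for some partition of the sorted list into blocks of consecutive terms.
\item[(II)] It has $\hat\theta_{ik}=f(\tilde\theta_{ik})$ for some nondecreasing function $f$.
\end{enumerate}
The partition and the function $f$ may depend in any way on the data, and even on the true links. Type (I) covers every threshold, the cross-validation and post-processing steps of LQZ, and one-dimensional $k$-means followed by a refit. Type (II) covers block averaging and order-preserving shrinkage.

Finally, the \emph{knotwise estimator} runs Stage 2 on $\tilde\theta_{1k},\ldots,\tilde\theta_{mk}$ separately for each $k$, and uses all the resulting cells in Stage 3.

\section{Asymptotic properties}\label{asy}

Throughout, $T\to\infty$, $m$ lies between two positive powers of $T$, and $p$ and $H$ are fixed. Conditions (C1)--(C5) and the constant $c_0$ are given in Appendix \ref{ass}, and $\eta>0$ is an arbitrarily small constant. A \emph{turning point} is a point $u_0\in[a+c_0,b-c_0]$ at which one of the links, $g$ say, has $g'(u_0)=0$. It is \emph{skew} if $g$ is three times continuously differentiable near $u_0$ and $g'''(u_0)\ne0$.

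\begin{thm}\label{low} ({\it Lower bound}). Suppose that (C1)--(C4) hold and that there is a turning point. There is $c>0$ such that, with probability tending to one, every sorting-based estimator with $T^{1/5+\eta}\le K\le T^{1/3}$ satisfies
$$
\ISE\ge cK^{5/2}T^{-3/2}.
$$
If the turning point is skew, those with $K\le T^{1/3-\eta}$ also satisfy
$$
\ISE\ge cK^{5/2}T^{-3/2}\log T .
$$
\end{thm}

The bounds hold simultaneously in $K$, so $K$ may be chosen from the data. They hold for every $[a,b]$ allowed by the conditions. The next theorem shows that, for typical end points, binary segmentation loses only a constant factor in this term against the best segmentation.

\begin{thm}\label{up} ({\it Upper bound}). Suppose that (C1)--(C5) hold, $T^{1/5+\eta}\le K\le T^{1/3}$, and $\delta=\lambda(mK/T)^{1/2}$ for a sufficiently large constant $\lambda$. Then the componentwise estimator satisfies
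$$
\ISE=O_p\Big(K^{-4}+\frac{K}{mT}+K^{5/2}T^{-3/2}\log T\Big).
$$
\end{thm}

LQZ take $K\asymp(mT)^{1/5}$. With this choice, a skew turning point and $T^{2/13}\le m\le T^{2/3-\eta}$, the two theorems show that the error has the exact order
$$
m^{1/2}\,T^{-1}\log T
$$
for splines of every order. It \emph{increases} with the number of individuals, and for $m\ge T^{2/5}$ it exceeds the order $T^{-4/5}$ available without pooling. To describe the best choice of $K$, let $K_T=T^{3/13}(\log T)^{-2/13}$, so that $\psi_T=K_T^{-4}=K_T^{5/2}T^{-3/2}\log T$.

\begin{thm}\label{rate} ({\it Exact rate}). Suppose that (C1)--(C4) hold.
\begin{enumerate}
\item[(i)] Under (C5), the componentwise estimator with $K\asymp\min\{(mT)^{1/5},K_T\}$ and $\delta$ as in Theorem \ref{up} has $\ISE=O_p\{(mT)^{-4/5}+\psi_T\}$.
\item[(ii)] Suppose that there is a skew turning point. If $r=2$, there is $c>0$ such that, with probability tending to one, every sorting-based estimator with $K\le T^{1/3}$ has $\ISE\ge c\psi_T$. If $r\ge3$, the same holds after one link is changed by a function, depending on $T$, whose $C^2$ norm is below any prescribed positive constant.
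\end{enumerate}
\end{thm}

In this sense the pooled rate $(mT)^{-4/5}$ is attainable by sorting if and only if
$$
m=O\{T^{2/13}(\log T)^{-10/13}\}.
$$
The loss comes from comparing coefficients of different basis functions, as the next result confirms.

\begin{thm}\label{knot} ({\it Knotwise pursuit}). Under the conditions of Theorem \ref{up} with $K\le T^{1/3-\eta}$, the cells of the knotwise estimator are exactly the sets $G_h\times\{k\}$, with probability tending to one. With $\rho$ the bound on the index error in (C4),
$$
\ISE=O_p\Big(K^{-4}+\frac K{mT}+\rho^2+\frac{K^2\rho\log T}{T}\Big).
$$
The last two terms are absent if Stage 3 uses the true indices.
\end{thm}

So with $K\asymp(mT)^{1/5}$, the knotwise estimator coincides with the estimator that knows the groups for all $m\le T^{2/3-\eta}$. Even with indices accurate only to $\rho=T^{-1/2}\log T$, the choice $K\asymp T^{1/4}$ gives an error $O_p\{T^{-1}(\log T)^2\}=o_p(\psi_T)$ for $m\ge T^{1/4}$.

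Theorems \ref{up} and \ref{knot} rest on a deterministic result which does not involve splines.

\begin{thm}\label{bs} ({\it Binary segmentation without separation}). Let a finite index set be partitioned into classes $S_1,\ldots,S_N$ with $\kappa m\le|S_\alpha|\le m$, where $0<\kappa\le1$. Let $x_j=\mu_j+e_j$, where $\mu_j=\nu_\alpha$ for $j\in S_\alpha$ and $\nu_1\le\cdots\le\nu_N$, and put $\gamma_\alpha=\nu_{\alpha+1}-\nu_\alpha$. Let $s>0$ and the numbers $z_j$ satisfy
\begin{equation}\label{mom}
\sum_{j\in S_\alpha}(e_j^8+z_j^8)\le ms^8,\quad\alpha=1,\ldots,N.
\end{equation}
Run Stage 2 on the $x_j$ with $\delta=\lambda s\sqrt m$, and let $\vP$ be the projection which averages within cells. There is $\lambda_0$, depending only on $\kappa$, such that for $\lambda\ge\lambda_0$,
\begin{equation}\label{oracle}
\|(\vI-\vP)\vmu\|^2+\|\vP\vz\|^2\le C\bigg\{\frac1m\sum_{\alpha=1}^N\Big(\sum_{j\in S_\alpha}z_j\Big)^2+ms^2\sum_{\alpha=1}^{N-1}\min\Big(1,\frac{s^2}{\gamma_\alpha^2}\Big)\bigg\}.
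\end{equation}
If moreover $\min_\alpha\gamma_\alpha\ge C\max(s,\max_j|e_j|)$, the cells are exactly the classes. The constant $C$ depends only on $\kappa$ and $\lambda$.
\end{thm}

When $\vz=\ve$, the left side of (\ref{oracle}) is the loss $\|\vP\vx-\vmu\|^2$, and the first term on the right has the order of the loss with known classes. Only gaps comparable with the noise, or smaller, add much to it, so mistakes made in a crowded part of the list do not spread. For classes of comparable size, the recovery condition also removes the factor equal to the length of the list which appears in (C6) of LQZ.

\begin{rmk}\rm
Theorem \ref{low} needs some condition like the turning point. If $H=1$ and the link has no critical point, the gaps are at least of order $1/K$, and Theorem \ref{bs} gives exact recovery for $T^{1/5+\eta}\le K\le T^{1/3-\eta}$. Also, Theorem \ref{low} concerns the integrated error. Its proof uses a small proportion of the coefficients, so it does not rule out an oracle limit distribution at a fixed point.
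\end{rmk}

\appendix
\section*{Appendix A. Proofs of Main Results}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Assumptions and notations}\label{ass}

Fix a constant $c_0\in(0,1)$ and a compact interval $\calU$.
\begin{itemize}
\item[(C1)] The covariates are nonrandom and the $\epsilon_{it}$ are independent $N(0,\sigma^2)$. The numbers $\sigma>0$, $p$ and $H$ are fixed, $|G_h|\ge c_0m$ for all $h$, and $T^{c_0}\le m\le T^{1/c_0}$.
\item[(C2)] $\calU$ contains $[a,b]$ and all $U_{it}$, and $b-a\ge c_0$. For each $i$ and each interval $J$ of length $|J|\ge T^{-1/2}$, the number of $t$ with $U_{it}\in J$ is at most $T|J|/c_0$. It is at least $c_0T|J|$ if $J\subset[a,b]$.
\item[(C3)] Each $g_{(h)}$ is a fixed, twice continuously differentiable function on $\calU$, and $g_{(h)}'$ and $g_{(h)}''$ have no common zero.
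\item[(C4)] For each $i$, the fitted indices $\tilde U_{it}$ and $\hat U_{it}$ are affine functions of $\vX_{it}$, with coefficients which may depend on all the data. With probability tending to one they are all within $\rho$ of $U_{it}$, where $\rho$ is nonrandom and $T^{-1/2}\le\rho\le T^{-6/13}$.
\item[(C5)] For $h\ne h'$, the function $g_{(h)}-g_{(h')}$ and its derivative have no common zero. The pair $(a,b)$ is drawn, independently of the errors, from a fixed bounded density, and (C2) holds throughout its support.
\end{itemize}

\begin{rmk}\rm
Random covariates independent of the errors are handled by conditioning. The conditions on the links in (C3) and (C5) are generic, and the sine and cosine links simulated by LQZ satisfy them. We assume (C4) in order to cover all methods of fitting the index at once. It holds for known indices, and it is weaker than the uniform rate $\{\log(mT)/T\}^{1/2}$ which LQZ state for their initial estimates. Observations with fitted index outside $[a,b]$ do not affect the spline coefficients, so the second part of (C5) can be arranged by drawing $a$ and $b$ inside the common range of the indices. The restriction $K\le T^{1/3}$ in our theorems is implied by the conditions of LQZ.
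\end{rmk}

We write $c$ and $C$ for positive constants which may change between occurrences and do not depend on $T$, $m$, $K$, $a$ or $b$. Under (C5), arguments about the errors are conditional on $(a,b)$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces.

Let $\tau_k$ be the Greville point of $B_k$, the mean of its $r-1$ inner knots. Then $\tau_k=a+\pi_k(b-a)$, where $\pi_k\in[0,1]$ does not depend on $(a,b)$ and $\pi_{k+1}-\pi_k\asymp1/K$. Apart from at most $r$ points at each end, the $\tau_k$ form an arithmetic progression with step $q=(b-a)/(K-r+1)$. Put $\theta_{ik}=g_i(\tau_k)$. We use three standard facts.
\begin{itemize}
\item[(F1)] $K\int(\vB\trans\vv)^2\asymp\|\vv\|^2$, $|B_k'|\le CK$ on $[a,b]$, and $|g_i-\vB\trans\vtheta_i|\le CK^{-2}$ on $[a,b]$ (de Boor, 2001).
\item[(F2)] A symmetric matrix $\vA$ with bounded bandwidth and eigenvalues in $[c,C]$ has $\|\vA^{-1}\|_\infty$ bounded independently of its size (Demko, Moss and Smith, 1984).
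\item[(F3)] If $Z_1,\ldots,Z_m$ are independent and their moments of each order are uniformly bounded, then $P\{|\sum_i(Z_i-EZ_i)|>\varepsilon m\}=O(T^{-M})$ for all $\varepsilon,M>0$. This follows from the Marcinkiewicz--Zygmund inequality and $m\ge T^{c_0}$.
\end{itemize}

Let $\vB\trans\vtheta_i^*$ be the $L^2[a,b]$ projection of $g_i$ on the spline space. Vectors without the subscript $i$ are stacked over individuals and indexed by $j=(i,k)$. By (F1), and (F2) applied to $K\int\vB\vB\trans$, we have $\|\vtheta^*-\vtheta\|_\infty\le CK^{-2}$ and
\begin{equation}\label{ise}
\frac{c\|\hat\vtheta-\vtheta^*\|^2}{mK}\le\ISE\le\frac{C\|\hat\vtheta-\vtheta\|^2}{mK}+CK^{-4}.
\end{equation}
For $\vu=(u_1,\ldots,u_T)$ define
$$
\vA(\vu)=\frac KT\sum_t\vB(u_t)\vB(u_t)\trans,\qquad
\vz_i(\vu)=\frac KT\sum_t\vB(u_t)\{y_{it}-\vB(u_t)\trans\vtheta_i\}.
$$
Let $\vA_i$ be $\vA(\vu)$ at $u_t=U_{it}$, and put
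$$
s=\Big(\frac KT\Big)^{1/2},\quad\vz_i^0=\frac KT\sum_t\vB(U_{it})\epsilon_{it},\quad\ve_i^0=\vA_i^{-1}\vz_i^0,\quad
\zeta=\rho+K^{-2}+s(K\rho\log T)^{1/2}.
$$
The pairs $(\vz_i^0,\ve_i^0)$ are centred normal and independent over $i$, and $\vz_i^0$ has covariance matrix $\sigma^2s^2\vA_i$. By Lemma \ref{lin}(i),
\begin{equation}\label{cov}
{\rm var}(z_j^0)\asymp{\rm var}(e_j^0)\asymp s^2,\qquad{\rm cov}(z_j^0,e_j^0)=\sigma^2s^2 .
\end{equation}
Note that $Ks^3=K^{5/2}T^{-3/2}$. For $T^{1/5+\eta}\le K\le T^{1/3}$ we have, uniformly in $K$,
\begin{equation}\label{zeta}
Ks\le1,\quad K^2s\ge T^{5\eta/2},\quad\zeta=o(s),\quad\zeta^2\le C(K^{-4}+Ks^3\log T).
\end{equation}
The last bound uses $\rho\le s$ and $\rho^2\le T^{-12/13}\le\max(K^{-4},Ks^3)$.

\subsection{Proof summary}

Lemma \ref{lin} shows that estimating the indices moves each coefficient by $o(s)$. Lemma \ref{refit} splits the Stage 3 error into the variation of the true coefficients within cells and the noise left after averaging over cells. For the lower bound we show that each near tie makes one of these two parts at least $cms^2$, however the list is cut, and Lemma \ref{pairs} counts the near ties. For the upper bound, Theorem \ref{bs} controls the same two parts by a weighted count of near ties, whose expectation is bounded in Lemma \ref{avg}.

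\subsection{Proof of Theorem \ref{low}}

Let $g$ be the link with the turning point, $G$ its group, and $\calK$ the set in Lemma \ref{pairs}. In this subsection we write
$$
\vx=\tilde\vtheta,\quad\ve=\vx-\vtheta^*,\quad\vx^0=\vtheta+\ve^0,\quad
\vz_i=\frac KT\sum_t\vB(\hat U_{it})\{y_{it}-\vB(\hat U_{it})\trans\vtheta_i^*\}.
$$
For estimators of type (II) take $\hat U_{it}=\tilde U_{it}$. Since $\tilde\vtheta_i-\vtheta_i=\vA(\vu)^{-1}\vz_i(\vu)$ at $u_t=\tilde U_{it}$, Lemma \ref{lin} and (C4) give, with probability tending to one,
\begin{equation}\label{close}
\|\vx-\vx^0\|_\infty+\|\ve-\ve^0\|_\infty+\|\vz-\vz^0\|_\infty\le C\zeta=o(s).
\end{equation}
For $k\in\calK$, let $k'$ be as in Lemma \ref{pairs}(i), and put
$$
y=g(\tau_k),\quad W=[y-3s,y+3s],\quad\phi(x)=(1-|x-y|/s)_+ .
$$
The windows $W$ for different $k\in\calK$ are disjoint.

\medskip
\noindent{\it STEP 1. The data in a window.} Fix $\varepsilon\in(0,1)$. We claim that, with probability tending to one, the following hold for all $K$ and all $k\in\calK$.
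\begin{itemize}
\item[(a)] Every open subinterval of $W$ of length $\varepsilon s$ contains at least $c_\varepsilon m$ of the $x_{ik}$, $i\in G$, and at least $c_\varepsilon m$ of the $x_{ik'}$, $i\in G$.
\item[(b)] $\sum_{j:x_j\in W}(s^2+e_j^2+z_j^2)\le Cms^2$.
\item[(c)] $\sum_j\phi(x_j)e_jz_j\ge cms^2$.
\end{itemize}
Here $c_\varepsilon>0$, and the constants in (b) and (c) do not depend on $\varepsilon$. There are at most $T$ pairs $(K,k)$, so (F3) may be applied to all of them at once.

For (a), cut $W$ into $\lceil24/\varepsilon\rceil$ equal pieces. For $i\in G$, the variables $x_{ik}^0$ and $x_{ik'}^0$ are normal, with variance of order $s^2$ and mean within $Cs$ of $y$. So each falls in a given piece with probability bounded away from zero. Every interval in (a) contains the $C\zeta$-neighbourhood of a piece, and (a) follows from (F3) and (\ref{close}).

For (b), let $V_j=1\{|x_j^0-y|\le4s\}\{s^2+(e_j^0)^2+(z_j^0)^2\}/s^2$. By the Minkowski and Cauchy--Schwarz inequalities, for each $n\ge1$ and each $i$,
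$$
\Big\{E\Big(\sum_lV_{il}\Big)^n\Big\}^{1/n}\le C_n\sum_lP(|x_{il}^0-y|\le4s)^{1/(2n)}\le C_n' .
$$
The last step uses the normal tail bound and Lemma \ref{pairs}(ii). Hence $\sum_jV_j\le Cm$ by (F3), and (b) follows from (\ref{close}).

For (c), joint normality and (\ref{cov}) give
$$
E\{\phi(x_j^0)e_j^0z_j^0\}=\sigma^2s^2\,\frac{E\{\phi(x_j^0)(e_j^0)^2\}}{{\rm var}(e_j^0)}\ge0,
$$
and this is at least $cs^2$ when $j=(i,k)$ with $i\in G$. As $|\phi(x_j^0)e_j^0z_j^0|\le s^2V_j$, (F3) gives (c) for the normal versions. By (\ref{close}), passing to $x_j,e_j,z_j$ changes the sum by at most $C\zeta s\sum_jV_j=o(ms^2)$.

\medskip
\noindent{\it STEP 2. The cost of a window for type (I).} Take any partition of the sorted list into blocks, which we again call cells, and let $\vP$ average within cells. We show that
\begin{equation}\label{win}
\Lambda:=\sum_{j:x_j\in W}\big[\{(\vI-\vP)\vtheta^*\}_j^2+(\vP\vz)_j^2\big]\ge cms^2 .
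\end{equation}

Suppose first that the convex hull of the values in some cell contains a subinterval of $W$ of length $\varepsilon s$. Every $x_j$ in the interior of that subinterval belongs to the cell. By (a) and Lemma \ref{pairs}(i), the cell contains $c_\varepsilon m$ disjoint pairs $j,j'$ with $x_j,x_{j'}\in W$ and $|\theta_j^*-\theta_{j'}^*|\ge cs$. Each pair contributes at least $(\theta_j^*-\theta_{j'}^*)^2/2$ to $\Lambda$, so (\ref{win}) holds.

Otherwise, every cell with a value in $[y-s,y+s]$ has diameter less than $\varepsilon s$ and lies in $W$. Let $\calS$ be the union of these cells, and put $\bar\phi_j=\phi\{(\vP\vx)_j\}$. On $\calS$ we have $|\{(\vI-\vP)\vx\}_j|\le\varepsilon s$ and $|\bar\phi_j-\phi(x_j)|\le\varepsilon$, while $\phi(x_j)=0$ off $\calS$. Since $\bar\phi_j$ is constant on cells,
$$
\sum_{\calS}\bar\phi_jz_j(\vP\ve)_j=\sum_{\calS}\bar\phi_j(\vP\vz)_je_j .
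$$
Now use (c), the identity $\ve=\vP\ve+(\vI-\vP)\vx-(\vI-\vP)\vtheta^*$, and (b):
\begin{align*}
cms^2&\le\sum_{\calS}\bar\phi_je_jz_j+C\varepsilon ms^2\\
&\le\sum_{\calS}|(\vP\vz)_je_j|+\sum_{\calS}|z_j\{(\vI-\vP)\vtheta^*\}_j|+C\varepsilon ms^2
\le C(ms^2\Lambda)^{1/2}+C\varepsilon ms^2 .
\end{align*}
These constants do not depend on $\varepsilon$. Fixing $\varepsilon$ small enough proves (\ref{win}). Summing over the windows and using Lemma \ref{refit}, we obtain
\begin{equation}\label{tot}
\|\hat\vtheta-\vtheta^*\|^2\ge c|\calK|ms^2 .
\end{equation}

\medskip
\noindent{\it STEP 3. Type (II), and conclusion.} Apply (a) to two disjoint subintervals of $W$. This gives $cm$ disjoint pairs $j,j'$ with $x_j,x_{j'}\in W$, $x_j<x_{j'}$ and $\theta_j^*\ge\theta_{j'}^*+cs$. An estimator of type (II) has $\hat\theta_j\le\hat\theta_{j'}$, so each pair contributes at least $cs^2$ to $\|\hat\vtheta-\vtheta^*\|^2$. Thus (\ref{tot}) holds again.

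For either type, (\ref{ise}) gives $\ISE\ge c|\calK|s^2/K$. The bounds on $|\calK|$ in Lemma \ref{pairs} complete the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{bs}}

Rescale so that $s=1$, and take $\lambda_0\ge1$. By (\ref{mom}) and H\"older's inequality, the sums of $|e_j|^n$ and of $|z_j|^n$ over a class are at most $m$ for $0\le n\le8$. If $N=1$, every split has $\Delta^2\le\sum_je_j^2\le\delta^2$, so none is made and the theorem holds. Let $N\ge2$, and define
$$
\ell_\alpha=\min_{\beta\ne\alpha}\frac{|\nu_\beta-\nu_\alpha|}{|\beta-\alpha|},\qquad\Psi=\sum_\alpha\min(1,\ell_\alpha^{-2}).
$$
We call the $x_j$ points. Each split that is made has a \emph{cut} $\xi=(\bar x_1+\bar x_2)/2$, and we attach to it $D=\bar x_2-\bar x_1$ and $w=n_1n_2/(n_1+n_2)$. Thus $wD^2>\lambda^2m$.

The \emph{core} of a class consists of its points with $|e_j|\le t_0:=(2/\kappa)^{1/8}$. By (\ref{mom}) it has at least $\kappa m/2$ points. For every cut and every $\alpha$,
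\begin{equation}\label{margin}
|\nu_\alpha-\xi|+t_0\ge\frac{\kappa}{128}\min\Big(D,\frac{mD}{w}\Big).
\end{equation}
Indeed, denote the left side by $t$. The claim is clear if $t>D/4$. Otherwise the core lies in $[\xi-t,\xi+t]$, and Lemma \ref{cut}(ii) gives $\kappa m/2\le64wt/D$.

\medskip
\noindent{\it STEP 1. Comparison of $\Psi$ with the gaps.} We use the covering argument behind the Hardy--Littlewood maximal inequality: a finite family of intervals has a subfamily with the same union which covers no point more than twice.

An index with $\ell_\alpha\le u$ is an end of an interval of indices $[\alpha_1,\alpha_2]$, $\alpha_1<\alpha_2$, whose average gap is at most $u$. At least half of the gaps in that interval are at most $2u$, and it contains at most twice as many indices as gaps. Hence $\#\{\alpha:\ell_\alpha\le u\}\le8\#\{\alpha:\gamma_\alpha\le2u\}$. Integration against $2u^{-3}du$ on $[1,\infty)$ gives
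\begin{equation}\label{psi}
\Psi\le32\sum_{\alpha<N}\min(1,\gamma_\alpha^{-2}).
\end{equation}

\medskip
\noindent{\it STEP 2. Cuts avoid classes with large $\ell_\alpha$.} We show that there are $\varepsilon_0\in(0,1/4]$ and $\lambda_0$ such that, if $\lambda\ge\lambda_0$ and $\ell:=\ell_\alpha\ge t_0/\varepsilon_0$, no cut lies within $\varepsilon_0\ell$ of $\nu_\alpha$. All constants in this step depend only on $\kappa$.

A point of a class $\beta\ne\alpha$ which lies within $|\nu_\beta-\nu_\alpha|/2$ of $\nu_\alpha$ has $|e_j|\ge\ell|\beta-\alpha|/2\ge|\beta-\alpha|$. By (\ref{mom}) there are at most $m|\beta-\alpha|^{-8}$ such points, and their $e_j^2$ sum to at most $m|\beta-\alpha|^{-6}$. Also, at most $1+4t/\ell$ classes have $|\nu_\beta-\nu_\alpha|<2t$. Therefore, for all $t>0$,
\begin{equation}\label{loc}
\#\{j:|x_j-\nu_\alpha|\le t\}\le Cm(1+t/\ell),\qquad\sum_{j:|x_j-\nu_\alpha|\le\ell/2}e_j^2\le Cm .
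\end{equation}

Suppose that a cut has $|\xi-\nu_\alpha|\le\varepsilon_0\ell$. Lemma \ref{cut}(i) and (\ref{loc}) give $w\le Cm(1+D/\ell)$. Then (\ref{margin}) gives $2\varepsilon_0\ell\ge c\min(D,\ell)$, which for small $\varepsilon_0$ forces $D\le\ell/4$.

By symmetry assume $\xi\ge\nu_\alpha$. By Lemma \ref{cut}, at least $n_2/2\ge w/2$ points lie in $(\xi,\xi+D]$, and at most $w/4$ lie in $(\xi,\xi+D/256]$. So at least $w/4$ points have $D/256\le x_j-\nu_\alpha\le\ell/2$. For each of them $\nu_\alpha$ is a nearest class value, whence $|e_j|\ge D/256$. Now (\ref{loc}) gives $wD^2\le Cm$. This contradicts $wD^2>\lambda^2m$ if $\lambda_0$ is large.

\medskip
\noindent{\it STEP 3. The bound for $\|\vP\vz\|^2$.} From now on constants may depend on $\lambda$. Put $t_1=t_0+\lambda(2/\kappa)^{1/2}$. By Lemma \ref{cut}(iii),
\begin{equation}\label{core}
\mbox{a cell with mean $\bar x$ which contains the core of $S_\alpha$ has }|\bar x-\nu_\alpha|\le t_1 .
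\end{equation}
Call $S_\alpha$ \emph{isolated} if $\ell_\alpha\ge\max(t_0/\varepsilon_0,3t_1)$. Call $j\in S_\alpha$ \emph{regular} if $S_\alpha$ is isolated and $|e_j|\le\varepsilon_0\ell_\alpha$, and \emph{irregular} otherwise. The set $S_\alpha'$ of regular points of an isolated class contains its core. It lies in a single cell by Step 2, since points in different cells have a cut between them.

At most $C\Psi$ classes are not isolated. In an isolated class, (\ref{mom}) shows that the irregular points number at most $m(\varepsilon_0\ell_\alpha)^{-8}$ and that their $e_j^6$ sum to at most $m(\varepsilon_0\ell_\alpha)^{-2}$. By H\"older's inequality their $z_j^2$ sum to at most $m(\varepsilon_0\ell_\alpha)^{-6}$. Hence
\begin{equation}\label{irr}
\sum_{j\ {\rm irregular}}(1+e_j^6+z_j^2)\le Cm\Psi .
\end{equation}
The sets $S_\alpha'$ and the irregular singletons form a refinement of the cells, so
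\begin{equation}\label{pz}
\|\vP\vz\|^2\le\sum_{S_\alpha\ {\rm isolated}}\frac1{|S_\alpha'|}\Big(\sum_{S_\alpha'}z_j\Big)^2+\sum_{j\ {\rm irregular}}z_j^2
\le\frac Cm\sum_\alpha\Big(\sum_{S_\alpha}z_j\Big)^2+Cm\Psi .
\end{equation}
The last step uses $|S_\alpha'|\ge\kappa m/2$ and $(\sum_{S_\alpha'}z_j)^2\le2(\sum_{S_\alpha}z_j)^2+2m\sum_{S_\alpha\setminus S_\alpha'}z_j^2$.

\medskip
\noindent{\it STEP 4. The bound for $\|(\vI-\vP)\vmu\|^2$.} Let $d_j=|\mu_j-(\vP\vx)_j|$. On each cell, approximate $\vmu$ by a class value nearest to the cell mean. The error at $j$ is at most $2d_j$. It is zero if $j$ is regular, by (\ref{core}) and $\ell_\alpha\ge3t_1$. Thus
$$
\|(\vI-\vP)\vmu\|^2\le4\sum_{j\ {\rm irregular}}d_j^2 .
$$
Let $M\ge\max(t_1,4t_0)$ be a large constant, and call $j$ \emph{remote} if $d_j>M(1+|e_j|)^3$. By (\ref{irr}), the irregular points which are not remote contribute at most $Cm\Psi$. By symmetry it remains to treat the remote points whose $\mu_j$ lies above the cell mean. Call a cell \emph{bad} if it contains such a point.

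Let $j$ be such a point, in a cell with mean $\bar x$. The core of its class lies above $\bar x$, and by (\ref{core}) it is not contained in the cell. Hence there is a next cell, and the cut $\xi$ between the two satisfies $x_j<\xi<\mu_j+t_0$. So
\begin{equation}\label{near}
|\xi-\mu_j|\le t_0(1+|e_j|)\le d_j/4 .
\end{equation}
Put $Q=\xi-\bar x$, which depends only on the cell. Then $3d_j/4\le Q\le5d_j/4$ and $x_j-\bar x\ge3d_j/4\ge3Q/5$. By Lemma \ref{cut}(iii) the cell has at most $25\delta^2/(9Q^2)$ such points, so their $d_j^2$ sum to at most $5\lambda^2m$. It is therefore enough to show that there are at most $C\Psi$ bad cells.

Let $D$ and $w$ belong to the cut $\xi$ of a bad cell. The cell forms the top of the left part of that split, so $\bar x_1\le\bar x$ and $D\ge2Q$. Also $Q\ge1$. By (\ref{margin}) and (\ref{near}),
$$
\min\Big(D,\frac{mD}w\Big)\le\frac{256t_0}{\kappa}(1+|e_j|)\le\frac{256t_0}{\kappa}\Big(\frac{2Q}M\Big)^{1/3}\le\frac{Q^{1/3}}6
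$$
if $M$ is large. The minimum cannot be $D$. Define the \emph{level} $u\in\{1,2,4,\ldots\}$ of the cell by $u\le Q^{1/3}<2u$. Then $w\ge3mD/u$, and by Lemma \ref{cut}(i) the interval $J=[\xi-D,\xi+D]$ contains at least $3m|J|/u$ points.

Call a point \emph{$u$-exceptional} if it is irregular or its class has $\ell_\alpha<2u$. By (\ref{irr}), the number of these is
$$
n(u)\le Cm\Psi+m\#\{\alpha:\ell_\alpha<2u\}.
$$
Two points from different classes, neither of them $u$-exceptional, are at least $u$ apart, because $\varepsilon_0\le1/4$. As $|J|\ge u$, at most $2m|J|/u$ points of $J$ fail to be $u$-exceptional, so at least $m|J|/u$ are $u$-exceptional. By the covering argument, the union of the intervals $J$ of all bad cells of level $u$ has length at most $2un(u)/m$. This union contains the intervals $(\bar x,\xi)$ of those cells, which are disjoint and have length at least $u^3$. So the number of bad cells is at most
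$$
\sum_{u=1,2,4,\ldots}\frac{2n(u)}{mu^2}\le C\Psi .
$$
We have shown that $\|(\vI-\vP)\vmu\|^2\le Cm\Psi$. With (\ref{psi}) and (\ref{pz}), this proves (\ref{oracle}).

Under the last hypothesis of the theorem, every class is isolated and every point is regular, since $\ell_\alpha\ge\min_\beta\gamma_\beta$. Each class then lies in one cell, and by (\ref{core}) no cell contains two classes. \hfill$\Box$

\subsection{Proof of Theorems \ref{up}, \ref{rate} and \ref{knot}}

\noindent{\bf Proof of Theorem \ref{up}.} Apply Theorem \ref{bs} to the $HK$ classes $G_h\times\{k\}$, ordered by their values, with $\kappa=c_0$, $\vx=\tilde\vtheta$, $\vmu=\vtheta$ and $\vz=\vz^0$. By Lemma \ref{lin}, $\|\tilde\vtheta-\vtheta-\ve^0\|_\infty\le C\zeta=o(s)$ with probability tending to one. So, by (\ref{cov}) and (F3), condition (\ref{mom}) holds with probability tending to one when $s$ is replaced by $C_1s$ for a suitable constant $C_1$. Take $\lambda\ge C_1\lambda_0$.

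By Lemmas \ref{lin} and \ref{refit},
\begin{equation}\label{upper}
\|\hat\vtheta-\vtheta\|^2\le C\{\|(\vI-\vP)\vtheta\|^2+\|\vP\vz^0\|^2+mK\zeta^2\}.
\end{equation}
The first term on the right of (\ref{oracle}) has expectation $O(Ks^2)$. The second is at most $Cms^2\Phi$, where $\Phi=O_p(K^2s\log T)$ by Lemma \ref{avg}. Hence (\ref{ise}) gives
$$
\ISE=O_p(K^{-4}+s^2/m+Ks^3\log T+\zeta^2),
$$
and (\ref{zeta}) finishes the proof. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{rate}.} For (i), the chosen $K$ lies in the range of Theorem \ref{up} for small $\eta$, and all three terms there are $O(K^{-4})$.

For (ii), let $g$ be the link with the skew turning point $u_0$. Theorem \ref{low} with $\eta=1/40$ gives $\ISE\ge c\psi_T$ for $K_T\le K\le T^{3/10}$, and $\ISE\ge cT^{-3/4}\ge c\psi_T$ for $T^{3/10}\le K\le T^{1/3}$. Now let $K\le K_T$. If a fixed interval $I\subset[u_0-c_0,u_0+c_0]$ is cut into $2\lceil K_T\rceil$ equal pieces, at least half of them have no knot in their interior. On these pieces every $\hat g_i$ is a polynomial of degree less than $r$.

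If $r=2$, choose $I$ on which $|g''|\ge c$. On each piece, the root mean square distance from $g$ to the linear functions is at least $cK_T^{-2}$. Hence $\ISE\ge cK_T^{-4}=c\psi_T$.

If $r\ge3$, choose $I$ and a smooth function $\omega$ which equals one on $I$ and is supported in a closed interval where $g'\ne0$. Replace $g$ by
$$
g(u)+\varepsilon K_T^{-2}\omega(u)\sin(K_Tu).
$$
The change is $O(\varepsilon)$ in $C^2$ norm and $o(1)$ in $C^1$ norm, and it vanishes near the critical points of $g$. So Lemmas \ref{lin}--\ref{pairs}, and with them Theorem \ref{low}, hold with constants free of $T$, and the case $K\ge K_T$ is unchanged. On each piece of $I$, the original $g$ is uniformly within $o(K_T^{-2})$ of a quadratic. The root mean square distance from $\sin(K_Tu)$ to the polynomials of degree less than $r$ is at least $c$ there, by rescaling and compactness in the phase and the length. Hence $\ISE\ge c\varepsilon^2K_T^{-4}$ for $K\le K_T$. \hfill$\Box$

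\bigskip
\noindent{\bf Proof of Theorem \ref{knot}.} By (C5), each $\tau_k$ has a density bounded by $C$, and for $h\ne h'$ the set $\{|g_{(h)}-g_{(h')}|\le t\}$ has measure at most $Ct$. So, outside an event of probability $O(Ks\log T)=o(1)$,
$$
|g_{(h)}(\tau_k)-g_{(h')}(\tau_k)|>s\log T\quad\mbox{for all $k$ and all $h\ne h'$}.
$$
With probability tending to one, Lemma \ref{lin} gives $\|\tilde\vtheta-\vtheta\|_\infty\le Cs(\log T)^{1/2}$, and (\ref{mom}) holds as in the proof of Theorem \ref{up}. The last part of Theorem \ref{bs}, applied for each $k$, identifies the cells. For these cells $(\vI-\vP)\vtheta={\bf 0}$ and $\|\vP\vz^0\|^2=O_p(Ks^2)$, so the bound follows from (\ref{upper}) and (\ref{ise}). At the true indices $\|\vz_i(\vu)-\vz_i^0\|_\infty\le CK^{-2}$, and $\zeta$ may then be replaced by $K^{-2}$ in (\ref{upper}). \hfill$\Box$

\section*{Appendix B. Proof of Lemmas}
\renewcommand{\theequation}{B.\arabic{equation}}
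\setcounter{equation}{0}

Call $\vu$ \emph{admissible} for $i$ if $u_t$ is an affine function of $\vX_{it}$ and $\max_t|u_t-U_{it}|\le\rho$.

\begin{lemma}\label{lin}
Assume (C1)--(C3). The following hold simultaneously for all $T^{1/5}\le K\le T^{1/3}$, all $i$, and all $\vu$ admissible for $i$.
\begin{enumerate}
\item[(i)] For large $T$, the eigenvalues of $\vA(\vu)$ lie in $[c,C]$, and $\|\vA(\vu)\|_\infty+\|\vA(\vu)^{-1}\|_\infty\le C$.
\item[(ii)] With probability tending to one, $\|\vz_i^0\|_\infty+\|\ve_i^0\|_\infty\le Cs(\log T)^{1/2}$ and
$$
\|\vz_i(\vu)-\vz_i^0\|_\infty+\|\vA(\vu)^{-1}\vz_i(\vu)-\ve_i^0\|_\infty\le C\zeta .
$$
\end{enumerate}
\end{lemma}
{\bf Proof of Lemma \ref{lin}.} Cut each knot interval into $2r$ equal pieces. Since $K\rho\to0$, (C2) shows that the number of $u_t$ in each piece is of exact order $T/K$. On a knot interval, a polynomial of degree less than $r$ is bounded by $C$ times its largest absolute value at any $r$ points taken from alternate pieces. Hence $\vv\trans\vA(\vu)\vv\asymp K\int(\vB\trans\vv)^2$. As $\vA(\vu)$ is banded, (i) follows from (F1) and (F2).

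The first claim in (ii) follows from (\ref{cov}) and a union bound. For each $k$, at most $CT/K$ values of $t$ have $B_k(u_t)$ or $B_k(U_{it})$ nonzero. At most $CT\rho$ have exactly one of $u_t$ and $U_{it}$ in $[a,b]$. So (F1) gives
\begin{equation}\label{diff}
\sum_t\{B_k(u_t)-B_k(U_{it})\}^2\le\sum_t|B_k(u_t)-B_k(U_{it})|\le CT\rho ,
\end{equation}
and in particular $\|\vA(\vu)-\vA_i\|_\infty\le CK\rho$. The $k$th entry of $\vz_i(\vu)-\vz_i^0$ is
$$
\frac KT\sum_t\{B_k(u_t)-B_k(U_{it})\}\epsilon_{it}+\frac KT\sum_tB_k(u_t)\{g_i(U_{it})-\vB(u_t)\trans\vtheta_i\}.
$$
The second term is $O(\rho+K^{-2})$. For fixed $\vu$, the first is centred normal with variance at most $Cs^2K\rho$, by (\ref{diff}).

The admissible vectors lie in a ball of a linear space of dimension at most $p+2$. The $2T$ hyperplanes $u_t=a$ and $u_t=b$ divide them into $O(T^{p+2})$ sets, on each of which $\{t:u_t\in[a,b]\}$ is fixed. Each set contains a $T^{-2}$-net, in the maximum norm, of size $O(T^{2p+4})$. By a union bound over these nets and over $K$, $i$ and $k$, the first term is $O\{s(K\rho\log T)^{1/2}\}$ at all net points, with probability tending to one. Moving to the nearest net point of the same set changes it by at most $CK^2T^{-2}\max_{i,t}|\epsilon_{it}|=o_p(\rho)$. This proves the bound for $\vz_i(\vu)$. The remaining bound follows from
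$$
\vA(\vu)^{-1}\vz_i(\vu)-\ve_i^0=\vA(\vu)^{-1}\big[\vz_i(\vu)-\vz_i^0+\{\vA_i-\vA(\vu)\}\ve_i^0\big]
$$
and $K\rho\le1$. \hfill$\Box$

\begin{lemma}\label{refit}
Let $T$ be large, and let $\hat\vtheta$ be the Stage 3 estimator for admissible fitted indices and any partition into cells, with averaging projection $\vP$. For any $\vtheta^\circ$, put $\vz_i^\circ=(K/T)\sum_t\vB(\hat U_{it})\{y_{it}-\vB(\hat U_{it})\trans\vtheta_i^\circ\}$. Then
$$
\|\hat\vtheta-\vtheta^\circ\|^2\asymp\|(\vI-\vP)\vtheta^\circ\|^2+\|\vP\vz^\circ\|^2 .
$$
\end{lemma}
{\bf Proof of Lemma \ref{refit}.} Let $\hat\vA$ be block diagonal, with blocks $\vA(\vu)$ at the fitted indices. Its eigenvalues lie in $[c,C]$, and the normal equations are $\vP\hat\vA(\hat\vtheta-\vtheta^\circ)=\vP\vz^\circ$. With $\vv=\hat\vtheta-\vP\vtheta^\circ$, the decomposition $\hat\vtheta-\vtheta^\circ=\vv-(\vI-\vP)\vtheta^\circ$ is orthogonal. These two facts give the lower bound. The upper bound follows from
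$$
c\|\vv\|^2\le\vv\trans\hat\vA\vv=\vv\trans\vP\vz^\circ+\vv\trans\hat\vA(\vI-\vP)\vtheta^\circ .
$$
\hfill$\Box$

\begin{lemma}\label{level}
Under (C3), the set $\calV$ of all critical values of the links is finite. For each link $g$, each $y$ and each $t>0$, the set $\{u\in\calU:|g(u)-y|\le t\}$ is a union of at most $C$ intervals, of total length at most
$$
Ct\Big\{1+\sum_{v\in\calV}(|y-v|+t)^{-1/2}\Big\}.
$$
\end{lemma}
{\bf Proof of Lemma \ref{level}.} The critical points are isolated, so $g$ has finitely many monotone pieces. Near a critical point $u_1$ we have $|g'(u)|\asymp|u-u_1|\asymp|g(u)-g(u_1)|^{1/2}$, and elsewhere $|g'|\ge c$. So the image of Lebesgue measure under $g$ has bounded support and density at most
\begin{equation}\label{dens}
C\Big(1+\sum_{v\in\calV}|y-v|^{-1/2}\Big).
\end{equation}
Integration over an interval of length $2t$ gives the result. \hfill$\Box$

\begin{lemma}\label{pairs}
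Assume (C3), let $g$ have a turning point $u_0$, and let $T^{1/5+\eta}\le K\le T^{1/3}$. For large $T$ there is a set $\calK\subset\{1,\ldots,K\}$ with $|\calK|\ge cK^2s$ such that
\begin{enumerate}
\item[(i)] each $k\in\calK$ has a $k'$ with $cs\le|g(\tau_{k'})-g(\tau_k)|\le Cs$;
\item[(ii)] $\#\{(h,l):|g_{(h)}(\tau_l)-g(\tau_k)|\le ts\}\le Ct$ for all $k\in\calK$ and $t\ge1$;
\item[(iii)] the values $g(\tau_k)$, $k\in\calK$, are more than $6s$ apart.
\end{enumerate}
If $u_0$ is skew and $K\le T^{1/3-\eta}$, we may take $|\calK|\ge cK^2s\log T$.
\end{lemma}
{\bf Proof of Lemma \ref{pairs}.} We work in a small fixed neighbourhood of $u_0$, on which $|g'(u_0+x)|\asymp|x|$ and $g$ stays away from all critical values other than $g(u_0)$. Put $x_k=\tau_k-u_0$, and let $c_1$ be a small constant.

It is enough to find the stated number of indices with $x_k\ge c_1Ks$ which satisfy (i). Indeed, for these $g(\tau_k)$ is at distance at least $c(Ks)^2$ from $\calV$. Lemma \ref{level} then bounds the count in (ii) by $C[1+Kts\{1+(Ks)^{-1}\}]\le Ct$. Also, consecutive values $g(\tau_k)$ in this range are monotone and differ by at least $cs$, so (iii) holds after thinning by a constant factor.

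For the first claim, take all $k$ with $c_1Ks\le x_k\le2c_1Ks$, and $k'=k+1$. Their number is of order $K^2s$, and $|g(\tau_{k+1})-g(\tau_k)|\asymp qx_k\asymp s$.

Now let $u_0$ be skew. For small $x>0$ define $\chi(x)>0$ by $g(u_0-\chi(x))=g(u_0+x)$. With $\vartheta=g'''(u_0)/\{3g''(u_0)\}\ne0$, Taylor expansion gives $\chi(x)=x+\vartheta x^2+o(x^2)$ and
$$
\chi'(x)=-\frac{g'(u_0+x)}{g'(u_0-\chi(x))}=1+2\vartheta x+o(x).
$$
Put $F_k=\{\chi(x_k)-x_k\}/q$, and let $\tau_{k'}$ be the largest Greville point not exceeding the mirror point $u_0-\chi(x_k)$. The $x_k$ are congruent modulo $q$. So the distance from $\tau_{k'}$ to the mirror point is $q$ times the fractional part of $F-F_k$, for a number $F$ which does not depend on $k$.

Let $M$ be a large constant, take $x$ with
\begin{equation}\label{range}
M\max(Ks,K^{-1/2})\le x\le(Ks)^{1/2}/M,
\end{equation}
and put $\varepsilon=s/(qx)\asymp Ks/x$. Then $\varepsilon<1/2$. As $x_k$ runs through $[x,2x)$, the sequence $F_k$ is monotone, with steps of exact order $x$. By the upper bound in (\ref{range}) these steps are at most $\varepsilon/2$. The total change is of order $Kx^2\ge M^2$. So $F-F_k$ crosses at least $cKx^2$ integer translates of $[\varepsilon,2\varepsilon]$, and has at least $c\varepsilon/x$ terms in each. This yields at least $cKx\varepsilon\ge cK^2s$ indices.

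For each of them, $\tau_{k'}$ is at a distance between $s/x$ and $2s/x$ from the mirror point. Between these two points $|g'|\asymp x$, because $q=o(x)$. So (i) holds. The ratio of the two ends of (\ref{range}) is
$$
M^{-2}\min\{(Ks)^{-1/2},(K^2s)^{1/2}\}\ge M^{-2}T^{3\eta/4}.
$$
Hence there are at least $c\log T$ disjoint ranges $[x,2x)$, which proves the last claim. \hfill$\Box$

\bigskip
The next lemma counts near ties by averaging over the grid, a device familiar from the metric theory of pair correlations (Rudnick and Sarnak, 1998).

\begin{lemma}\label{avg}
Assume (C3) and (C5), let $T^{1/5}\le K\le T^{1/3}$, and put
$$
\Phi=\sum_{(h,k)\ne(h',l)}\min\bigg[1,\frac{s^2}{\{g_{(h)}(\tau_k)-g_{(h')}(\tau_l)\}^2}\bigg].
$$
Then $E\Phi\le CK^2s\log T$.
\end{lemma}
{\bf Proof of Lemma \ref{avg}.} We use $\min(1,s^2/d^2)=\int_s^\infty2s^2t^{-3}1\{|d|\le t\}\,dt$. For $h\ne h'$, the zeros of $g_{(h)}-g_{(h')}$ are simple, so at most $C(1+Kt)$ indices $k$ have $|g_{(h)}(\tau_k)-g_{(h')}(\tau_k)|\le t$. The terms with $k=l$ therefore sum to at most $C(1+Ks)\le CK^2s$.

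For $k<l$, the linear map $(a,b)\mapsto(\tau_k,\tau_l)$ has determinant $\pi_l-\pi_k\asymp(l-k)/K$. So the density of $(\tau_k,\tau_l)$ at $(u,u')$ is at most $CK/(l-k)$, and it vanishes unless $l-k\asymp K(u'-u)$. Each value of $l-k$ occurs at most $K$ times, and the reciprocals of the integers in a range of bounded ratio have a bounded sum. Hence these densities sum to at most $CK^2$.

By Lemma \ref{level} and (\ref{dens}), the set $\{(u,u')\in\calU^2:|g_{(h)}(u)-g_{(h')}(u')|\le t\}$ has area at most
$$
Ct\int_{-C}^{C}\Big\{1+\sum_{v\in\calV}(|y-v|+t)^{-1/2}\Big\}\Big(1+\sum_{v\in\calV}|y-v|^{-1/2}\Big)dy\le Ct\log(2+1/t).
$$
So the terms with $k\ne l$ have total expectation at most $CK^2s^2\int_s^\infty t^{-2}\log(2+1/t)\,dt\le CK^2s\log T$. \hfill$\Box$

\bigskip
The last lemma concerns a single split. Its second part adapts the exchange argument of Hartigan's method for $k$-means (see Telgarsky and Vattani, 2010), by moving all the points near the cut at once.

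\begin{lemma}\label{cut}
Run Stage 2 on any list. For a split that is made, let $D=\bar x_2-\bar x_1$, $\xi=(\bar x_1+\bar x_2)/2$ and $w=n_1n_2/(n_1+n_2)$.
\begin{enumerate}
\item[(i)] The left part lies strictly below $\xi$ and the right part strictly above. At least half of each part, and so at least $2w$ points, lie within $D$ of $\xi$.
\item[(ii)] For $0<t\le D/4$, at most $64wt/D$ points of the whole list lie in $[\xi-t,\xi+t]$.
\item[(iii)] In a cell with mean $\bar x$, for each $t>0$, at most $\delta^2/t^2$ points are at least $\bar x+t$, and at most $\delta^2/t^2$ are at most $\bar x-t$.
\end{enumerate}
\end{lemma}
{\bf Proof of Lemma \ref{cut}.} The split reduces the sum of squares of the block by $\Delta^2=wD^2$. For given sizes, the difference of means is largest when one part consists of the smallest points. So the split minimises the within sum of squares over all divisions of the block into two nonempty sets.

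If a left point were at least $\xi$, moving it to the right part and recomputing the means would strictly reduce that sum. The right part is treated in the same way. The mean distance from $\xi$ within each part is therefore $D/2$. Markov's inequality and $n_1+n_2\ge4w$ give (i).

For (ii), the interval lies strictly between $\bar x_1$ and $\bar x_2$, so all its points belong to the block. Suppose that $n\ge1$ of them are in the left part, with mean $\xi-d$, where $0<d\le t$. Then $n<n_1$. Moving them together to the right part cannot reduce the within sum of squares, that is,
$$
\frac{nn_1}{n_1-n}\Big(\frac D2-d\Big)^2\le\frac{nn_2}{n_2+n}\Big(\frac D2+d\Big)^2 .
$$
Therefore
$$
1+\frac nw\le\frac{1+n/n_2}{1-n/n_1}\le\Big(\frac{D+2d}{D-2d}\Big)^2\le1+\frac{32t}D .
$$
The same bound holds on the right, which gives (ii).

For (iii), suppose that the top $n\ge1$ of the $n'$ points of the cell are at least $\bar x+t$. Then $n<n'$, and splitting them off would give $\Delta\ge[n'/\{n(n'-n)\}]^{1/2}nt\ge n^{1/2}t$. This is at most $\delta$, because the cell was not split. The other side is symmetric. \hfill$\Box$

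\section*{References}
\begin{description}\small
\item Bonhomme, S., Lamadon, T. and Manresa, E. (2022). Discretizing unobserved heterogeneity. {\it Econometrica} {\bf 90}, 625--643.
\item de Boor, C. (2001). {\it A Practical Guide to Splines}, revised edition. Springer, New York.
\item Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. {\it Mathematics of Computation} {\bf 43}, 491--499.
\item Ke, Y., Li, J. and Zhang, W. (2016). Structure identification in panel data analysis. {\it Annals of Statistics} {\bf 44}, 1193--1233.
\item Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. {\it Journal of the American Statistical Association} {\bf 110}, 175--194.
\item Lian, H., Qiao, X. and Zhang, W. (2021). Homogeneity pursuit in single index models based panel data analysis. {\it Journal of Business and Economic Statistics} {\bf 39}, 386--401. arXiv:1706.00857.
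\item Rudnick, Z. and Sarnak, P. (1998). The pair correlation function of fractional parts of polynomials. {\it Communications in Mathematical Physics} {\bf 194}, 61--70.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. {\it Annals of Statistics} {\bf 10}, 1040--1053.
\item Telgarsky, M. and Vattani, A. (2010). Hartigan's method: $k$-means clustering without Voronoi. {\it Proceedings of AISTATS}, 820--827.
\item Vogt, M. and Linton, O. (2017). Classification of non-parametric regression functions in longitudinal data models. {\it Journal of the Royal Statistical Society, Series B} {\bf 79}, 5--27.
\item Wang, W. and Su, L. (2021). Identifying latent group structures in nonlinear panels. {\it Journal of Econometrics} {\bf 220}, 272--295.
\item Xiao, D., Ke, Y. and Li, R. (2021). Homogeneity structure learning in large-scale panel data with heavy-tailed errors. {\it Journal of Machine Learning Research} {\bf 22}.
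\item Zhang, X., Wang, D., Lian, H. and Li, G. (2022). Nonparametric quantile regression for homogeneity pursuit in panel data models. arXiv:2105.01278.
\item Zhu, J., Jin, X. and Han, Y. (2026). Homogeneity pursuit of panel data with sparsity. arXiv:2610.40193.
\end{description}

\end{document}
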